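# Mean-Split Binary Histograms Compete with Every Quantizer

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient boosted binary histogram ensemble (GBBHE) of Hang et al. (2021) is analyzed with cuts at cell midpoints, but it is run with cuts at the mean of the data in each cell. We ask how the partition produced by the second rule compares with the best partition of the same distribution. For every distribution on $\mathbb R^d$ with fourth central moment at most one, we prove that the randomly rotated mean-split histogram of depth $p$ has expected quantization error at most
$$\Bigl(1+\frac{C\log(N/\delta)}{p}\Bigr)V_N^*+\delta\qquad\text{whenever } C\log(N/\delta)\le p\le d .$$
Here $V_N^*$ is the optimal $N$-means cost and $C$ is universal. No assumption on density or intrinsic dimension is made, and the order $(\log N)/p$ cannot be improved. As a consequence, we bound the risk of the mean-split GBBHE iteration for arbitrary designs, with constants free of $d$.

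## 1 Introduction

Random recursive partitions are among the cheapest base learners in regression, because they require no search over splits. For cuts at midpoints, their rates under the uniform design are well understood (Biau, 2012; Klusowski, 2021). Cuts that follow the data were studied by Dasgupta and Freund (2008, 2009), Dhesi and Kar (2010), Vempala (2012), and Kpotufe and Dasgupta (2012). These works assume that the data have low intrinsic dimension. They also modify the plain splitting rule, either by perturbing the threshold at random or by occasionally cutting along a sphere.

Hang et al. (2021) build GBBHE from histograms that rotate the space once and then cut randomly chosen coordinates. Their theory treats midpoints and a uniform design. Their experiments instead cut at the mean of the data in the cell, and they remark without proof that this adapts better to the data. This suggests a question that requires no model for the data: *how deep must a mean-split histogram be to match the best possible partition into $N$ cells?*

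There are reasons to expect that no dimension-free answer exists. Mean splits can be very unbalanced, and a few outliers can pull every cut away from the bulk of a cell. Moreover, the structure found by the best partition may be much weaker than the noise around it. Nevertheless, such an answer exists. Our contributions are the following.

*(i)* We prove an oracle inequality with leading constant one. Depth $O(\varepsilon^{-1}\log(N/\delta))$ suffices to come within a factor $1+\varepsilon$ of the optimal $N$-means cost, up to an additive term $\delta$. Only a fourth moment is required.

*(ii)* We show that depth of order $\varepsilon^{-1}\log N$ is necessary, and so is depth of order $\log(1/\delta)$. The inequality fails without the rotation, and it fails for midpoint cuts.

*(iii)* We derive a risk bound for the mean-split GBBHE iteration. Near a set of covering dimension $k$, it gives an exponent of order $1/k$. We also show that no tuning of this algorithm attains the minimax exponent for all designs.

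Section 2 defines the estimators, Section 3 states the results, and Section 4 relates them to earlier work. The error analysis is in Section 5 and all proofs are in Section 6.

## 2 Methodology

### 2.1 Notations

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, and $e_1,\dots,e_d$ is the standard basis. The letters $c,C$ denote positive universal constants that may change from line to line. We write $\mu|_A$ for the restriction of a measure $\mu$ to $A$, without normalization.

### 2.2 Least Square Quantization

Let $\mu$ be a probability measure on $\mathbb R^d$. Let $m_A$ be the mean of $\mu(\cdot\mid A)$, with $m_A:=0$ if $\mu(A)=0$. The quantization error of a finite partition $\mathcal A$ and the optimal $N$-means cost are
$$V(\mathcal A):=\sum_{A\in\mathcal A}\int_A\|x-m_A\|^2\,d\mu,\qquad V_N^*:=\inf_{z_1,\dots,z_N}\int\min_i\|x-z_i\|^2\,d\mu .$$
Thus $V_N^*$ is the infimum of $V(\mathcal A)$ over all Borel partitions with at most $N$ cells.

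### 2.3 Mean-Split Binary Histogram

Draw a uniformly distributed rotation $R\in SO(d)$ with rows $R_1,\dots,R_d$. Independently, give each node of the infinite binary tree its own uniform label in $\{1,\dots,d\}$. The root has cell $\mathbb R^d$. A node with cell $A$ and label $j$ has children with cells
$$A^+:=\{x\in A:\langle R_j,x-m_A\rangle>0\},\qquad A^-:=A\setminus A^+ .$$
The cells at depth $p$ form the *mean-split binary histogram* $\mathcal A_p$ of $\mu$. We put $V_p:=\mathbb E\,V(\mathcal A_p)$, and write $V_p(\mu)$ and $V_N^*(\mu)$ when the measure needs to be named.

We also consider the variant with *independent directions*, in which each node replaces $R_j$ by its own uniformly distributed unit vector.

### 2.4 GBBHE with Mean Splits

Let $(X_i,Y_i)_{i\le n}$, $n\ge2$, be i.i.d. with $|Y_i|\le M$. Let $\mathrm P_X$ be the law of $X_1$, let $f^*(x):=\mathbb E[Y_1\mid X_1=x]$, and let $\mu_n$ be the empirical measure of the $X_i$.

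Fix integers $T,K\ge1$ and a learning rate $\rho\in(0,1]$, and start from $F_0:=0$. In round $t$, draw $K$ new independent mean-split histograms of $\mu_n$ with depth $p$. On each cell of the $j$-th histogram, let $f_{t,j}$ be the average of the residuals $Y_i-F_{t-1}(X_i)$, or zero if the cell is empty. Then set
$$F_t:=F_{t-1}+\frac\rho K\sum_{j=1}^Kf_{t,j}.$$
The regressor $\hat f$ is $F_T$ clipped to $[-M,M]$. Its excess risk is $\|\hat f-f^*\|_{L_2(\mathrm P_X)}^2$.

## 3 Theoretical Results

### 3.1 Fundamental Assumption

Our only assumption on $\mu$ is that
$$\sigma=\sigma(\mu):=\Bigl(\int\|x-m_{\mathbb R^d}\|^4\,d\mu\Bigr)^{1/4}<\infty .$$
In particular, empirical measures are allowed.

### 3.2 Oracle Inequality for the Mean-Split Histogram

**Theorem 1.** *There is a universal constant $C_0$ with the following property. If $N\ge1$, $\delta\in(0,1/2]$ and $C_0\log(N/\delta)\le p\le d$, then*
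$$V_p\le\Bigl(1+\frac{C_0\log(N/\delta)}{p}\Bigr)V_N^*+\delta\sigma^2 .$$
*With independent directions, the same bound holds without the restriction $p\le d$.*

**Remark (The restriction on the depth).** Appending zero coordinates before rotating changes neither $\sigma$ nor $V_N^*$. The condition $p\le d$ can therefore always be arranged.

**Remark (A purely multiplicative form).** Suppose that $V_N^*>0$, and put $\kappa:=\sigma^2/V_N^*$. For $\varepsilon\in(0,1]$, the choice $\delta=\varepsilon/(2\kappa)$ gives $V_p\le(1+\varepsilon)V_N^*$ as soon as $2C_0\varepsilon^{-1}\log(2N\kappa/\varepsilon)\le p\le d$.

**Remark (Both ingredients are needed).** Let $R$ be the identity and let $\mu$ be uniform on $\{0,e_1\}$. Then $V_2^*=0$, but $V_p=(1-1/d)^p\sigma^2\ge\sigma^2/4$ for all $p\le d$.

Now keep the rotation, cut $[-1,1]^d$ at midpoints, and let $\mu$ be uniform on $\{e_1/2,e_1\}$. The first cut in each coordinate passes through the origin. Hence the two points stay together unless a label repeats on their path, which has probability at most $p^2/(2d)$. The expected error is thus at least $\sigma^2/2$ for $p\le\sqrt d$.

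### 3.3 Lower Bounds for the Mean-Split Histogram

**Theorem 2.**

*(i) Let $N\ge2$, $k:=\lfloor\log_2N\rfloor$, $p\ge k$ and $d\ge12p^2/k$. There is a distribution with $\sigma\le2$ and $V_N^*\le1$ for which $V_p\ge1+k/(8p)$.*

*(ii) For every $p\ge1$, there is a distribution with $V^*_{p+2}=0$ for which $V_p\ge c\,2^{-p}\sigma^2>0$.*

**Remark (Sharpness).** If $C\log N\le p\le N$, Theorem 1 with $\delta=1/p$ gives $V_p\le1+C(\log N)/p$ for the distribution in (i). The two bounds therefore have the same order. The proof of (i) does not use that the thresholds are means, so no other choice of thresholds along the same directions improves this order. Part (ii) shows that the depth must also grow like $\log(1/\delta)$.

### 3.4 Convergence Rates for GBBHE

**Theorem 3.** *Suppose that $\sigma:=\sigma(\mathrm P_X)<\infty$ and that $|f^*(x)-f^*(x')|\le c_L\|x-x'\|^\alpha$ on the support of $\mathrm P_X$, where $\alpha\in(0,1]$. Let $p\le d$, $c_0:=1/(2C_0)$ and $N:=\lfloor e^{c_0p}\rfloor$. Then*
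$$\mathbb E\|\hat f-f^*\|^2_{L_2(\mathrm P_X)}\le C\Bigl(c_L^2\bigl(V_N^*(\mathrm P_X)+\sigma^2e^{-c_0p}\bigr)^\alpha+M^2(1-\rho)^T+\frac{M^2TK2^p\log n}{n}\Bigr).$$

**Remark (Convergence rate).** Let $\sigma\le1$ and $k\ge1$. Suppose that some set can be covered by at most $r^{-k}$ balls of radius $r$ for every $r\le1$, and that the mean squared distance from $X_1$ to this set is at most $\tau^2$. Then $V_N^*(\mathrm P_X)\le2N^{-2/k}+2\tau^2$. If $p=\lfloor\frac12\log_2n\rfloor\le d$, $TK\le n^{1/4}$ and $(1-\rho)^T\le1/n$, the risk is at most
$$C(c_L^2+M^2)\bigl(n^{-c\alpha/k}+\tau^{2\alpha}\bigr).$$
This tuning uses none of $k$, $\alpha$ and $\tau$.

Some loss in the exponent is unavoidable. Lipschitz regression on a segment has minimax rate $n^{-2/3}$, and the algorithm can miss it.

**Theorem 4.** *For all sufficiently large $n$, there is a distribution with $\mathrm P_X$ supported on a segment of length $5/4$ and with $\alpha=c_L=1$, $M=4$, such that for all $p,T,K$ and $\rho\in(0,1]$,*
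$$\mathbb E\|\hat f-f^*\|^2_{L_2(\mathrm P_X)}\ge c\,n^{-1/2}(\log n)^{-2}.$$

## 4 Comments and Discussions

### 4.1 Comparisons with Prior Work

The closest work is that of Dasgupta and Freund (2009). They show that a random mean or median cut removes a fraction of order $1/k$ of the variance of a cell. The cell must have covariance dimension $k$, and its diameter must be comparable to its average diameter. Cells that violate the second condition are cut along a sphere. Theorem 1 needs neither condition and uses no spherical cuts. Its benchmark is the optimal quantizer of the given distribution, so it remains informative when high-dimensional noise carries almost all of the variance.

For data of doubling dimension $k$ and perturbed thresholds, $O(k\log k)$ levels halve the cell diameters (Dasgupta and Freund, 2008). Dhesi and Kar (2010) reduce them by a factor $s$ in $O(k\log s\log(sk))$ levels, and Vempala (2012) treats a single rotation. The corresponding regression exponent is $2/(2+Ck\log k)$ (Kpotufe and Dasgupta, 2012). Those geometric results control every cell, whereas ours controls the mean squared error. That suffices for regression, where we obtain an exponent of order $1/k$ under the weaker covering assumption. Other methods, such as nearest neighbors, attain the minimax exponent under suitable assumptions (Kpotufe, 2011).

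Makarychev, Makarychev and Razenshteyn (2019) show that $O(\varepsilon^{-2}\log(N/\varepsilon))$ random projections preserve all $N$-means costs up to a factor $1+\varepsilon$. There the projections are real-valued, and the clustering problem must still be solved. The histogram keeps one bit per projection and performs no optimization. In exchange it uses $(N/\delta)^{O(1/\varepsilon)}$ cells, so it is not an approximation algorithm for $N$-means.

### 4.2 Comments on Theoretical Results

On the line, the successive cell means form the martingale of Dubins (1968). The idea that a variable with $N$ values can supply only $\log N$ units of information to a sequence of conditionings comes from pinning and correlation rounding (Montanari, 2008; Raghavendra and Tan, 2012; see also Eldan, 2020). We also use three standard tools: the negative type of Euclidean distance (Schoenberg, 1937), the Gaussian sign identity of one-bit compressed sensing (Plan and Vershynin, 2013), and majority selection (Nemirovsky and Yudin, 1983).

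A plain information argument is not enough here, because a cut sees only the direction of $x-m_A$, while the error also depends on its length. Our main step is to measure a cell by its total pairwise distance instead of its mass. Lemmas 6 and 7 show that this weights each point by its distance from the mean, which restores the missing length.

Our constants are large, so the results concern orders of magnitude rather than the depths used in practice. We do not know whether $\log(1/\delta)$ is needed in the multiplicative factor of Theorem 1.

## 5 Error Analysis

### 5.1 Fundamental Lemmas

#### 5.1.1 The Path of a Random Point

Let $X\sim\mu$ be independent of the histogram. Let $A_t$ be its cell at depth $t$ and let $J_t$ be the label of that node. Put $m_t:=m_{A_t}$ and $\theta_t:=R_{J_t}$. Let $H_t$ be the orthogonal complement of $\theta_0,\dots,\theta_{t-1}$, and let $\Pi_t$ be the orthogonal projection onto $H_t$.

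Fix a Borel partition $Q_1,Q_2,\dots$ of $\mathbb R^d$ into at most $N$ classes of positive mass, and let $Q$ be the class containing $X$. Let $\mathcal F_t$ be generated by $(J_i,\theta_i)_{i<t}$ and the sides taken by $X$ at the first $t$ cuts. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $Q$.

**Fact 5.**

*(a) The labels $J_0,J_1,\dots$ are i.i.d. uniform and independent of $(X,R)$.*

*(b) Given $\mathcal F_t$, the point $X$ has law $\mu(\cdot\mid A_t)$. Given $\mathcal G_t$, it has law $\mu(\cdot\mid A_t\cap Q)$ and is independent of $(J_t,\theta_t)$. In particular, $m_t=\mathbb E[X\mid\mathcal F_t]$, and $V_t=\mathbb E\|X-m_t\|^2$ is nonincreasing.*

*(c) Let $t<d/2$. Given $\mathcal G_t$ and $X$, the label $J_t$ differs from all earlier ones with probability $\dim H_t/d>1/2$. In that case $\theta_t$ is uniform on the unit sphere of $H_t$. Otherwise $H_{t+1}=H_t$.*

*(d) For fixed $v\in\mathbb R^d$ and $1\le t<d$,*
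$$\mathbb E\|\Pi_tv\|^2=(1-1/d)^t\|v\|^2,\qquad \mathbb P\bigl(\|(I-\Pi_t)v\|^2>5t\|v\|^2/d\bigr)\le e^{-t}.$$

#### 5.1.2 The Effect of One Cut

Fix a nonzero subspace $H$ with orthogonal projection $\Pi$, a point $m$, and $\eta>0$. For a finite measure $\nu$ with finite first moment, define
$$D(\nu):=\iint\bigl(\|\Pi(x-y)\|+\eta\bigr)\,d\nu(x)\,d\nu(y),\qquad L(\nu):=\int\bigl(\|\Pi(x-m)\|+\eta\bigr)\,d\nu(x).$$
Let $u(x):=\Pi(x-m)/\|\Pi(x-m)\|$, with the convention $0/0:=0$. For $\nu\ne0$, put
$$w(\nu):=\frac1{L(\nu)}\int\bigl(\|\Pi(x-m)\|+\eta\bigr)u(x)\,d\nu(x).$$
Note that $\|w(\nu)\|\le1$ and that $D$ does not depend on $m$.

**Lemma 6.** *If $\nu=\nu^++\nu^-$ with nonnegative measures $\nu^\pm$, then*
$$\frac{D(\nu^+)}{L(\nu^+)}+\frac{D(\nu^-)}{L(\nu^-)}\le\frac{D(\nu)}{L(\nu)} .$$

**Lemma 7.** *Let $\nu_1,\nu_2\neq0$. For a unit vector $\theta$, let $\nu_i^+$ and $\nu_i^-$ be the restrictions of $\nu_i$ to $\{\langle\theta,x-m\rangle>0\}$ and its complement. Put*
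$$\psi(\theta):=\sum_\pm\Bigl(\frac{D(\nu_1^\pm)D(\nu_2^\pm)}{D(\nu_1)D(\nu_2)}\Bigr)^{1/4}.$$
*Then $\psi(\theta)\le1$ for every $\theta$. If $\theta$ is uniform on the unit sphere of $H$, then*
$$\mathbb E\psi(\theta)\le1-\frac{\|w(\nu_1)-w(\nu_2)\|^2}{8\pi}.$$

#### 5.1.3 Discarding a Rare Event

**Lemma 8.** *Let $Z$ be a random vector with $\mathbb E\|Z\|^4\le1$. Let $\hat Z$ be measurable with respect to a $\sigma$-field $\mathcal F$, and let $\mathcal E$ be any event. Then*
$$\mathbb E\|Z-\mathbb E[Z\mid\mathcal F]\|^2\le2\,\mathbb E\bigl[\|Z-\hat Z\|^2\mathbf 1_{\mathcal E}\bigr]+4\,\mathbb P(\mathcal E^c)^{1/2}.$$

### 5.2 Error Analysis for the Histogram

In this subsection, $\mathbb EX=0$, $\sigma=1$, $p\le d$ and $\eta\in(0,1]$. Put $z_i:=m_{Q_i}$, $\zeta:=m_Q$, and
$$W:=\mathbb E\|X-\zeta\|^2,\qquad\Lambda:=16\pi\log(2N\eta^{-3/2}),\qquad s:=\lceil16\Lambda\rceil .$$
Let $D_t$ and $w_t$ be the functionals of Section 5.1.2 with $H=H_t$ and $m=m_t$. The $\mathcal G_t$-measurable quantity
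$$\beta_t:=\bigl\|w_t(\mu|_{A_t\cap Q})-w_t(\mu|_{A_t})\bigr\|$$
measures how differently the class of $X$ and its whole cell lie around the cell mean. The first proposition says that the total of these discrepancies is logarithmic.

**Proposition 9.** *Let $S:=\sum_{0\le t<p/2}\beta_t^2$. Then $\mathbb P(S>\Lambda+x)\le\eta e^{-x/(16\pi)}$ for all $x\ge0$.*

To pass from $\beta_t$ to a distance between means, put
$$r_t:=\|\Pi_t(X-m_t)\|,\qquad\hat r_t:=\mathbb E[r_t\mid\mathcal G_t],\qquad b_t:=\|\Pi_t(\mathbb E[X\mid\mathcal G_t]-m_t)\| .$$

**Lemma 10.** *There are random variables $\Delta_t\ge0$ with $\mathbb E\Delta_t^2\le C\sqrt\eta$ and $b_t\le\beta_t\hat r_t+\Delta_t$.*

We decompose $V_t=U_t+O_t$, where $U_t:=\mathbb Er_t^2$ is the error in the unused directions and $O_t:=\mathbb E\|(I-\Pi_t)(X-m_t)\|^2$ is the error in the used ones. The first $s$ levels bring the error within a constant factor of $W$, and the remaining levels remove that factor.

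**Proposition 11.** *If $p\ge10s$, then $V_s\le C(W+\sqrt\eta)$ and $O_s\le C(\Lambda W/d+\sqrt\eta)$.*

**Proposition 12.** *If $p\ge10s$, then $V_p\le W+C_1(\Lambda W/p+\sqrt\eta)$ for a universal constant $C_1\ge1$.*

### 5.3 Error Analysis for GBBHE

**Proposition 13.** *Under the Hölder condition of Theorem 3,*
$$\mathbb E\|\hat f-f^*\|^2_{L_2(\mathrm P_X)}\le C\Bigl(c_L^2\bigl(\mathbb EV_p(\mu_n)\bigr)^\alpha+M^2(1-\rho)^T+\frac{M^2TK2^p\log n}n\Bigr).$$

## 6 Proofs

### 6.1 Proofs Related to Section 5.1

**Proof of Fact 5.** Given $(X,R)$, the node visited at depth $t$ is determined by labels at smaller depths. Its own label is independent of those, which proves (a).

The sequence $(J_t,\theta_t)_t$ is therefore independent of $X$. Given this sequence, the set of points that take the same first $t$ sides as $X$ is exactly $A_t$. This proves (b).

Given at most $d-2$ rows of $R$, any other row is uniform on the unit sphere of their orthogonal complement. Together with (a), this proves (c).

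For (d), note that $\|\Pi_tv\|^2$ is the sum of $\langle R_j,v\rangle^2$ over the unused labels $j$, and each label is unused with probability $(1-1/d)^t$. For the tail bound we use Lemma 2.2 of Dasgupta and Gupta (2003): for $a>1$, the squared length of $t<d$ fixed coordinates of a uniform unit vector exceeds $at/d$ with probability at most $\exp(t(1-a+\log a)/2)$. Condition on the labels and take $a=5$. ∎

**Proof of Lemma 6.** We may assume that $\nu^+$ and $\nu^-$ are both nonzero. On finite signed measures with finite first moment, consider the bilinear form
$$B(\lambda,\lambda'):=\iint\bigl(\|\Pi(x-y)\|+\eta\bigr)\,d\lambda(x)\,d\lambda'(y).$$
If $\lambda$ has total mass zero, then $B(\lambda,\lambda)\le0$. On the line, this follows from $\iint|x-y|\,d\lambda\,d\lambda=-2\int\lambda((-\infty,t])^2\,dt$. The general case follows by writing $\|\Pi v\|=\sqrt{\pi/2}\,\mathbb E|\langle\gamma,v\rangle|$ with $\gamma$ standard Gaussian in $H$.

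Now let $\lambda:=\nu^+/L(\nu^+)-\nu^-/L(\nu^-)$, let $a$ be its total mass, and let $\delta_m$ be the unit mass at $m$. Since $L=B(\cdot,\delta_m)$, we have $B(\lambda,\delta_m)=0$. Hence
$$0\ge B(\lambda-a\delta_m,\lambda-a\delta_m)=B(\lambda,\lambda)+a^2\eta ,$$
so $B(\lambda,\lambda)\le0$. Expanding the form gives
$$\frac{D(\nu^+)}{L(\nu^+)}+\frac{D(\nu^-)}{L(\nu^-)}-\frac{D(\nu)}{L(\nu)}=\frac{L(\nu^+)L(\nu^-)}{L(\nu)}B(\lambda,\lambda)\le0 .\qquad∎$$

**Proof of Lemma 7.** Put $h_i^\pm:=L(\nu_i^\pm)/L(\nu_i)$, so that $h_i^++h_i^-=1$. By Lemma 6, we can write $D(\nu_i^\pm)/D(\nu_i)=h_i^\pm g_i^\pm$ with $g_i^\pm\ge0$ and $g_i^++g_i^-\le1$. The Cauchy–Schwarz inequality gives
$$\psi(\theta)\le\Bigl(\sum_\pm\sqrt{h_1^\pm h_2^\pm}\Bigr)^{1/2}\Bigl(\sum_\pm\sqrt{g_1^\pm g_2^\pm}\Bigr)^{1/2}\le\Bigl(\sum_\pm\sqrt{h_1^\pm h_2^\pm}\Bigr)^{1/2}.$$
Write $h_i^+=\cos^2\phi_i$ with $\phi_i\in[0,\pi/2]$. The last sum equals $\cos(\phi_1-\phi_2)$, and $|h_1^+-h_2^+|\le|\sin(\phi_1-\phi_2)|$. Therefore
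$$\psi(\theta)\le\bigl(1-(h_1^+-h_2^+)^2\bigr)^{1/4}\le1-\tfrac14(h_1^+-h_2^+)^2. \tag{1}$$
This proves the first claim.

For the second, take $\theta=\gamma/\|\gamma\|$ with $\gamma$ standard Gaussian in $H$. Since $\mathbb E[\gamma\mathbf 1\{\langle\gamma,x-m\rangle>0\}]=u(x)/\sqrt{2\pi}$, we have $\mathbb E[\gamma h_i^+]=w(\nu_i)/\sqrt{2\pi}$. The coordinates of $\gamma$ in an orthonormal basis of $H$ are orthonormal random variables. Bessel's inequality thus yields
$$\mathbb E(h_1^+-h_2^+)^2\ge\frac{\|w(\nu_1)-w(\nu_2)\|^2}{2\pi}.$$
Taking expectations in (1) finishes the proof. ∎

**Proof of Lemma 8.** Let $(Z',\mathbf 1_{\mathcal E'})$ be a conditionally independent copy of $(Z,\mathbf 1_{\mathcal E})$ given $\mathcal F$. The left side equals $\frac12\mathbb E\|Z-Z'\|^2$. On $\mathcal E\cap\mathcal E'$, use $\|Z-Z'\|^2\le2\|Z-\hat Z\|^2+2\|Z'-\hat Z\|^2$. On the complements of $\mathcal E$ and $\mathcal E'$, use the Cauchy–Schwarz inequality and $\mathbb E\|Z-Z'\|^4\le16$. ∎

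### 6.2 Proofs Related to Section 5.2

**Proof of Proposition 9.** Define
$$\Phi_t:=\frac{\bigl(D_t(\mu|_{A_t})\,D_t(\mu|_{A_t\cap Q})\bigr)^{1/4}}{\mu(A_t\cap Q)} .$$
Since $D_t(\mu|_A)\ge\eta\mu(A)^2$ for every $A$, we have $\Phi_t\ge\sqrt\eta$. Since $D_0(\mu)\le2+\eta$, we also have
$$\mathbb E\Phi_0=\sum_i\bigl(D_0(\mu)D_0(\mu|_{Q_i})\bigr)^{1/4}\le2N .$$

Let $t<p/2$. Given $\mathcal G_t$, $J_t$ and $\theta_t$, the point $X$ falls in $A_t^\pm$ with probability $\mu(A_t^\pm\cap Q)/\mu(A_t\cap Q)$. Moreover, $D_{t+1}\le D_t$ because $H_{t+1}\subset H_t$. Hence
$$\mathbb E[\Phi_{t+1}\mid\mathcal G_t,J_t,\theta_t]\le\psi(\theta_t)\Phi_t ,$$
where $\psi$ is the function of Lemma 7 for the measures $\mu|_{A_t}$ and $\mu|_{A_t\cap Q}$. Lemma 7 and Fact 5(c) give
$$\mathbb E[\Phi_{t+1}\mid\mathcal G_t]\le\Bigl(1-\frac{\beta_t^2}{16\pi}\Bigr)\Phi_t\le e^{-\beta_t^2/(16\pi)}\Phi_t .$$
Thus $\Phi_t\exp(\sum_{i<t}\beta_i^2/(16\pi))$ is a supermartingale up to time $\lceil p/2\rceil$. It follows that $\mathbb Ee^{S/(16\pi)}\le2N/\sqrt\eta$, and Markov's inequality proves the claim. ∎

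**Proof of Lemma 10.** Put $\bar r_t:=\mathbb E[r_t\mid\mathcal F_t]$ and $u_t:=\Pi_t(X-m_t)/r_t$. Because $m_t$ is the mean of its cell,
$$w_t(\mu|_{A_t})=\frac{\eta\,\mathbb E[u_t\mid\mathcal F_t]}{\bar r_t+\eta},\qquad w_t(\mu|_{A_t\cap Q})=\frac{\Pi_t(\mathbb E[X\mid\mathcal G_t]-m_t)+\eta\,\mathbb E[u_t\mid\mathcal G_t]}{\hat r_t+\eta}.$$
The second vector has norm at most $1$, and also at most $\beta_t+\eta/(\bar r_t+\eta)$. Consequently,
$$b_t\le\hat r_t\|w_t(\mu|_{A_t\cap Q})\|+2\eta\le\beta_t\hat r_t+\Delta_t,\qquad\Delta_t:=\frac{\eta\hat r_t}{\bar r_t+\eta}+2\eta .$$
By the inequalities of Jensen and Hölder,
$$\mathbb E[\hat r_t^2\mid\mathcal F_t]\le\mathbb E[r_t^2\mid\mathcal F_t]\le\bar r_t^{2/3}\,\mathbb E[r_t^4\mid\mathcal F_t]^{1/3}.$$
Furthermore, $\eta^2\bar r_t^{2/3}/(\bar r_t+\eta)^2\le\eta^{2/3}$ and $\mathbb Er_t^4\le16$. Hence $\mathbb E\Delta_t^2\le C\eta^{2/3}\le C\sqrt\eta$. ∎

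**Proof of Proposition 11.** We construct an $\mathcal F_s$-measurable estimate of $\zeta$. Put
$$\xi_t:=\mathbb E[\|X-\zeta\|\mid\mathcal G_t],\qquad\bar\Delta:=\Bigl(\frac1s\sum_{t<s}\Delta_t^2\Bigr)^{1/2},\qquad\omega:=3\sup_t\xi_t+4\bar\Delta .$$
Doob's inequality and Lemma 10 give $\mathbb E\omega^2\le C(W+\sqrt\eta)$.

Let $\mathcal E$ be the event that $S\le\Lambda$ and
$$\|(I-\Pi_s)(z_i-\zeta)\|^2\le\frac{5s}d\|z_i-\zeta\|^2\quad\text{for all }i. \tag{2}$$
The projection $\Pi_s$ is independent of $X$. Proposition 9 and Fact 5(d) therefore give $\mathbb P(\mathcal E^c)\le\eta+Ne^{-s}\le2\eta$.

On $\mathcal E$, fewer than $4\Lambda\le s/4$ of the indices $t<s$ have $\beta_t>1/2$. At most $s/4$ of them have $\Delta_t>2\bar\Delta$. For each remaining index, put $a_t:=\|\Pi_t(\zeta-m_t)\|$. The triangle inequality gives $a_t\le\xi_t+b_t$ and $\hat r_t\le\xi_t+a_t$. Lemma 10 then yields
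$$a_t\le\xi_t+\tfrac12(\xi_t+a_t)+2\bar\Delta ,$$
so $a_t\le\omega$. Since $H_s\subset H_t$, we conclude that on $\mathcal E$,
$$\|\Pi_s(\zeta-m_t)\|\le\omega\quad\text{for more than half of the indices }t<s. \tag{3}$$

For each $z_i$, consider the smallest number that bounds $\|\Pi_s(z_i-m_t)\|$ for more than half of the indices $t<s$. Let $\hat\zeta$ be the first $z_i$ minimizing this number. It is $\mathcal F_s$-measurable. Two majorities share an index, so (3) gives $\|\Pi_s(\hat\zeta-\zeta)\|\le2\omega$ on $\mathcal E$. Since $5s/d\le1/2$, (2) now implies
$$\|\hat\zeta-\zeta\|^2\le8\omega^2,\qquad\|(I-\Pi_s)(\hat\zeta-\zeta)\|^2\le\frac{40s}d\omega^2\qquad\text{on }\mathcal E .$$

Lemma 8 with $Z=X$ and $\hat Z=\hat\zeta$ gives the bound on $V_s$. For $O_s$, apply Lemma 8 with $Z=(I-\Pi_s)X$ and $\hat Z=(I-\Pi_s)\hat\zeta$. Here we also use $s\le C\Lambda$ and $\mathbb E\|(I-\Pi_s)(X-\zeta)\|^2\le sW/d$, which follows from Fact 5(d). ∎

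**Proof of Proposition 12.** We first bound $\Gamma:=\sum_{s\le t<p/2}\mathbb Eb_t^2$. Let $r^*:=\sup_{t\ge s}\|X-m_t\|$. Doob's inequalities for the martingales $(m_t-m_s)_{t\ge s}$ and $(m_t)$ give $\mathbb E(r^*)^2\le9V_s$ and $\mathbb E(r^*)^4\le C$. Proposition 9 gives $\mathbb E(S-\Lambda)_+^2\le C\eta$. Since $\beta_t$ is $\mathcal G_t$-measurable, Jensen's inequality and then the Cauchy–Schwarz inequality yield
$$\sum_{s\le t<p/2}\mathbb E[\beta_t^2\hat r_t^2]\le\sum_{s\le t<p/2}\mathbb E[\beta_t^2r_t^2]\le\mathbb E[S(r^*)^2]\le9\Lambda V_s+C\sqrt\eta .$$
By Lemma 10, Proposition 11 and $\Lambda\le p$, it follows that
$$\Gamma\le C(\Lambda W+p\sqrt\eta). \tag{4}$$

Next, let $s\le t<p/2$. Both $\Pi_t$ and $\zeta$ are $\mathcal G_t$-measurable, and $\Pi_t$ is independent of $X$. Hence
$$\begin{aligned}U_t&=\mathbb E\|\Pi_t(X-\mathbb E[X\mid\mathcal G_t])\|^2+\mathbb Eb_t^2\\&\le\mathbb E\|\Pi_t(X-\zeta)\|^2+\mathbb Eb_t^2=(1-1/d)^tW+\mathbb Eb_t^2 .\end{aligned}\tag{5}$$
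Similarly, $\Pi_{t+1}$ and $m_t$ are $\mathcal F_{t+1}$-measurable. Together with Fact 5(c), this gives
$$O_{t+1}\le\mathbb E\|(I-\Pi_{t+1})(X-m_t)\|^2=O_t+U_t/d. \tag{6}$$
We sum (6), insert (5), and use $(1-1/d)^t+d^{-1}\sum_{i=s}^{t-1}(1-1/d)^i\le1$. The result is
$$V_p\le V_t\le W+O_s+\mathbb Eb_t^2+\Gamma/d .$$
There are at least $2p/5$ admissible values of $t$, so one of them has $\mathbb Eb_t^2\le5\Gamma/(2p)$. The claim follows from (4), Proposition 11 and $p\le d$. ∎

### 6.3 Proofs Related to Section 5.3

**Proof of Proposition 13.** Put $\ell:=TK2^p$. We may assume $\ell\le n$, since the excess risk is at most $4M^2$. Write $\|\cdot\|_n$ for the norm of $L_2(\mu_n)$, and identify functions with their vectors of values at the sample points.

*The error on the sample.* Averaging over the cells of the $j$-th histogram of round $t$ is an orthogonal projection $E_{t,j}$ of $\mathbb R^n$. Put $\bar E_t:=K^{-1}\sum_jE_{t,j}$, $G_t:=I-\rho\bar E_t$ and $G:=G_T\cdots G_1$. Each $G_t$ is a contraction, and $F_T=(I-G)y$ with $y=(Y_i)_i$. Hence
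$$F_T-f^*=(I-G)(y-f^*)-Gf^* .$$
The matrix $I-G$ does not depend on the responses. It has rank at most $\ell$ and norm at most $2$. Therefore $\mathbb E\|(I-G)(y-f^*)\|_n^2\le4M^2\ell/n$.

Since $G_tf^*=(1-\rho)f^*+\rho(I-\bar E_t)f^*$, induction gives
$$Gf^*=(1-\rho)^Tf^*+\sum_{t=1}^T\rho(1-\rho)^{t-1}G_T\cdots G_{t+1}(I-\bar E_t)f^* ,$$
which is a convex combination. The variance of $f^*$ in a cell is half the mean squared difference over pairs in that cell. The Hölder condition and Jensen's inequality thus give $\mathbb E\|(I-E_{t,j})f^*\|_n^2\le c_L^2(\mathbb EV_p(\mu_n))^\alpha$. By convexity,
$$\mathbb E\|Gf^*\|_n^2\le M^2(1-\rho)^T+c_L^2\bigl(\mathbb EV_p(\mu_n)\bigr)^\alpha .$$
Clipping can only reduce the error, so the asserted bound holds for $\mathbb E\|\hat f-f^*\|_n^2$.

*The error off the sample.* Theorem 11.2 of Györfi et al. (2002) states that for a class $\mathcal C$ of functions bounded in absolute value by $b$,
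$$\mathbb P\bigl(\exists g\in\mathcal C:\|g\|_{L_2(\mathrm P_X)}-2\|g\|_n>x\bigr)\le3\,\mathbb E\mathcal N(\sqrt2x/24)\,e^{-nx^2/(288b^2)}.$$
Here $\mathcal N$ is the empirical $L_2$ covering number of $\mathcal C$ on $2n$ independent points.

Condition on all rotations and labels. Let $\mathcal C$ consist of the differences between a clipped sum $\frac\rho K\sum_{t,j}f_{t,j}$ and $f^*$, where the trees have the given directions, arbitrary thresholds, and leaf values in $[-M\sqrt n,M\sqrt n]$. Every residual vector has Euclidean norm at most $M\sqrt n$, so $\hat f-f^*\in\mathcal C$.

On $2n$ points, each threshold acts in at most $2n+1$ ways. Rounding the leaf values to a grid of spacing $M/(24T\sqrt n)$ changes a function by at most $M/(24\sqrt n)$. Hence $\mathcal N(\sqrt2x/24)\le(147n^3)^\ell$ for $x\ge M/\sqrt n$. Integrating the tail bound with $b=2M$ gives
$$\mathbb E\|\hat f-f^*\|^2_{L_2(\mathrm P_X)}\le8\,\mathbb E\|\hat f-f^*\|_n^2+CM^2\ell\log n/n .\qquad∎$$

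### 6.4 Proofs Related to Section 3

**Proof of Theorem 1.** The case $\sigma=0$ is trivial. Otherwise, translate and rescale so that $\mathbb EX=0$ and $\sigma=1$. Choose $\eta:=(\delta/C_1)^2$, so that $\Lambda\le C\log(N/\delta)$. If $C_0$ is large enough, the hypothesis implies $p\ge10s$, and Proposition 12 gives
$$V_p\le\bigl(1+C_0\log(N/\delta)/p\bigr)W+\delta .$$
Now take the infimum over the partition $Q_1,Q_2,\dots$. Classes of mass zero can be merged with another class without changing $W$.

With independent directions, the $\theta_t$ are i.i.d. uniform and independent of $X$. Repeat the argument with $H_t:=\mathbb R^d$ for all $t$. The second claim of Lemma 7 then applies at every step, (2) holds trivially, and $O_t=0$. Inequality (5) becomes $V_t\le W+\mathbb Eb_t^2$, and (6) is not needed. The condition $p\le d$ is no longer used. ∎

**Proof of Theorem 2.** *(i)* Let $X=\zeta+\gamma$, where $\zeta=(2p)^{-1/2}\sum_{i\le k}\epsilon_ie_i$ with independent uniform signs $\epsilon_i$, and $\gamma\sim\mathcal N(0,I/d)$ is independent of the signs. The $2^k$ values of $\zeta$ form a codebook, so $V_N^*\le1$. Also $\sigma\le2^{-1/2}+(1+2/d)^{1/4}\le2$.

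Let $\mathcal H$ be generated by $R$, $(J_t)_t$ and $(I-\Pi_p)X$. Then $\mathcal F_p\subset\mathcal H$. Given $R$ and $(J_t)_t$, the vector $\Pi_p\gamma$ is centered and independent of $(\zeta,(I-\Pi_p)X)$. By Fact 5(d) and $\|\zeta\|^2\le1/2$,
$$V_p\ge\mathbb E\|\Pi_p\gamma\|^2+\mathbb E\|\Pi_p(\zeta-\mathbb E[\zeta\mid\mathcal H])\|^2\ge1-\frac pd+\mathbb E\|\zeta-\mathbb E[\zeta\mid\mathcal H]\|^2-\frac p{2d}.$$

Revealing all signs other than $\epsilon_i$ can only reduce the error in estimating $\epsilon_i$. The remaining observation is then equivalent to $\sqrt\lambda\,\epsilon_i+g$, where $g$ is standard normal and $\lambda=d\|(I-\Pi_p)e_i\|^2/(2p)$. The posterior mean of $\epsilon_i$ is $\hat\epsilon_i=\tanh(\lambda\epsilon_i+\sqrt\lambda g)$. Since $\tanh$ is odd and $1$-Lipschitz, we have, given $\lambda$,
$$\mathbb E\hat\epsilon_i^2=\mathbb E[\epsilon_i\hat\epsilon_i]=\mathbb E\tanh(\lambda+\sqrt\lambda g)\le\lambda .$$
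As $\mathbb E\lambda\le1/2$, each sign has mean squared error at least $1/2$. Hence
$$V_p\ge1+\frac k{4p}-\frac{3p}{2d}\ge1+\frac k{8p}.$$

*(ii)* Let $X=Ie_1$, where $I\in\{0,\dots,p+1\}$ and $\mathbb P(I=i)$ is proportional to $2^{-i}$. Then $0<\sigma\le C$ and $V_{p+2}^*=0$. For $i\le p$, we have $i<\mathbb E[I\mid I\ge i]<i+1$. Almost surely no row of $R$ is orthogonal to $e_1$, so each level separates only the smallest remaining atom. At depth $p$, the atoms $p$ and $p+1$ still share a cell. This gives $V_p\ge2^{-p}/6$. ∎

**Proof of Theorem 3.** Put $\delta:=e^{-c_0p}$. We claim that
$$V_p(\mu_n)\le2V_N^*(\mu_n)+2\delta\sigma(\mu_n)^2 .$$
If $\delta\le1/2$, this follows from Theorem 1, since $C_0\log(N/\delta)\le p$. Otherwise it follows from $V_p(\mu_n)\le\sigma(\mu_n)^2$. Testing with a fixed codebook shows that $\mathbb EV_N^*(\mu_n)\le V_N^*(\mathrm P_X)$. The triangle and Jensen inequalities give $\mathbb E\sigma(\mu_n)^2\le4\sigma^2$. Inserting these bounds into Proposition 13 proves the theorem. ∎

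**Proof of Theorem 4.** Let $q:=\lfloor\frac12\log_2n\rfloor$ and $\lambda:=(1-1/q)/2$. Take $X=Ue_1$, where $U$ is drawn with equal probabilities from the following two components:

- the uniform distribution on the $2^q$ points $\sum_{i=1}^qa_i5^{-i}$ with $a_i\in\{0,1\}$;
- the law of $1+I/(4q)$, where $I\in\{0,\dots,q\}$ and $\mathbb P(I=i)$ is proportional to $\lambda^i$.

Let $Y=1+U+\epsilon$ with an independent uniform sign $\epsilon$. Every atom has mass at least $2^{-q-4}$. By Chernoff's bound, for large $n$ and with probability at least $1/2$, every empirical mass is within a factor $1\pm1/(2q)$ of the true mass. We work on this event.

The root, and each successive cell with several atoms in the first component, consists of two blocks of equal true mass. These lie in intervals of the form $[a,a+h/4]$ and $[a+h,a+5h/4]$. Their empirical weights within the cell lie in $[3/8,5/8]$, so the mean falls between them. In the second component, the empirical mean of $I-i$ on $\{I\ge i\}$, for $i<q$, is positive and at most
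$$\frac{1+1/(2q)}{1-1/(2q)}\cdot\frac\lambda{1-\lambda}<1 .$$
Each cut there separates only one atom.

Almost surely, all histograms therefore induce the same partition of the atoms. On the atoms, $F_T$ equals $\kappa:=1-(1-\rho)^T$ times the cell average of the responses, and clipping has no effect. There are three cases.

1. If $\kappa\le1/4$, then $\hat f\le13/16$ while $f^*\ge1$, so the excess risk is bounded below by a constant.
2. If $p\le q$, the atoms $I=q-1$ and $I=q$ share a cell, so the excess risk is at least $2^{-q-5}(4q)^{-2}$.
3. If $p>q$ and $\kappa>1/4$, each atom of the first component has its own cell. An atom of mass $v$ carries at most $2nv$ observations, so it contributes at least $\kappa^2/(2n)$ to the expected excess risk. The total is at least $2^q/(32n)$.

Each of these bounds is at least $c\,n^{-1/2}(\log n)^{-2}$. ∎
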